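\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Hypergraph $p$-Laplacian equations on point clouds\\ with background noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hypergraph $p$-Laplacian equation interpolates labels on a point cloud by averaging maxima and minima over hyperedges. For $p>d$, it is known to converge to a weighted $p$-Laplacian equation with a Neumann boundary condition. We ask whether this limit survives when a vanishing fraction $\theta$ of the data is uniform background noise. Apart from degenerate labelings, it does if and only if $p\le p_*$. For the flat kernel $p_*=d+4$, which is exactly the exponent of the parameter-free hypergraph Laplacian. We also determine the order at which labels leak between clusters. It is $\theta$ for $p<p_*$, one for $p>p_*$, and $\theta^{\gamma_d}$ for $p=p_*$, where $\gamma_d$ is given by an equation involving the Gamma function; for example, $\gamma_3=(3-\sqrt5)/4$. As a consequence, the equation is in general not a discretization of the weighted $p$-Laplacian when the data density has a jump.
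\end{abstract}

\section{Introduction}
In semi-supervised learning, a function $f$ known on a small subset $\cO$ of a point cloud $X_n$ has to be extended to the whole cloud. The unlabeled points are useful because they reveal clusters: a label should spread easily within a cluster and hardly at all from one cluster to another. Suppose that the points are drawn from a density $\rho$ on a domain $\Omega$ of dimension $d$, that $\cO$ is fixed, and that $p>d$. At suitable length scales, both the variational graph $p$-Laplacian \cite{ST} and the game-theoretic one \cite{Calder,CD} then lead, as $n\to\infty$, to the equation
\begin{equation}\label{eq:pde}
\begin{cases}
\operatorname{div}(\rho^2|\nabla u|^{p-2}\nabla u)=0, & \text{in }\Omega\setminus\cO,\\
u=f, & \text{on }\cO,\\
\partial_\nu u=0, & \text{on }\partial\Omega.
\end{cases}
\end{equation}
The Neumann condition says that no information leaves a cluster.

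Hypergraphs offer a third approach. Starting from the regularizer of Hein et al.\ \cite{Hein}, Shi and Burger \cite{SB} proposed an equation built from the largest and the smallest value on each hyperedge. Shi \cite{Shi} studied it on point clouds in the form
\begin{equation}\label{eq:main}
\begin{cases}
\sum\limits_{y\in X_n}\eta\left(\frac{|x-y|}{\eps_n}\right)\Big(\max\limits_{e(y)}u_n+\min\limits_{e(y)}u_n-2u_n(x)\Big)=0, & x\in X_n\setminus\cO,\\
u_n(x)=f(x), & x\in\cO,
\end{cases}
\end{equation}
where $e(y)=X_n\cap\overline B(y,k\eps_n)$ and the kernel $\eta$ is supported in $[0,1]$. The main theorem of \cite{Shi} states that the continuum limit is again \eqref{eq:pde}, with $p$ determined by $k$, provided that $p>d$. For the flat kernel $p=2+(d+2)k^2$. The parameter-free equation of \cite{SB} is the case $k=1$, $p=d+4$.

In this theorem there are no data at all outside $\Omega$. Real clusters are usually surrounded by scattered outliers, and a maximum over a hyperedge gives an outlier as much influence as any other point. It is therefore natural to ask:
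\begin{quote}
\emph{Does the hypergraph equation still see the clusters when a small fraction $\theta$ of the data is background noise?}
\end{quote}
Equation \eqref{eq:pde} suggests that the answer is yes for every $p$. If the noise is included in the weight, the leak between two clusters is of order $\theta^{2/(p-1)}$, and no value of $p$ is special.

We show that the discrete equation behaves differently. It has a phase transition exactly at $k=1$. For $k\le1$ the limit \eqref{eq:pde} persists, however slowly $\theta$ tends to zero. For $k>1$ it is lost, and a polylogarithmic number of outliers can be enough to destroy it. The leak is of order $\theta$ for $k<1$ and of order one for $k>1$. At $k=1$ it is of order $\theta^{\gamma_d}$, with an exponent that cannot be read off from \eqref{eq:pde}. Thus, for the flat kernel, the exponents $p>d$ that tolerate noise form the window
\[
d<p\le d+4.
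\]

The mechanism is easiest to describe informally as a tug-of-war game with noise \cite{PS,MPR}. A token at $x$ moves to a random neighbor $y$, and the winner of a coin toss then places it anywhere in $e(y)$. An outlier well within distance $\eps_n$ of a cluster has almost all of its neighbors in the cluster, so the random move brings the token back. From the cluster, a player can reach distance $k\eps_n$. Hence the token is trapped if $k<1$, and escapes if $k>1$. If $k=1$, a token at distance $(1-\tau)\eps_n$ falls into a cap of depth $\tau\eps_n$. From there the winner can carry it to distance $(1-\tau U)\eps_n$, where $U$ is approximately a Beta random variable. After a long run of wins, the cap is too small to outweigh the noise. The probability of such a run is of order $\theta^{\gamma_d}$. The proofs replace this picture by explicit barriers.

The closest earlier result is \cite{Shi}. Continuum limits of other hypergraph models are obtained in \cite{SB2,WBT}, also without background noise. Clusters separated by a region of small density are studied in \cite{HHOS} for linear weighted Laplacians, after the continuum limit has been taken. Several of our tools are borrowed. The barrier $|x|^\alpha$ at the labels comes from \cite{Calder,Shi}, and the half-relaxed limits from \cite{BS}. Extremal operators built from pairs of nearly opposite sample points appear in \cite{ABP}. The moment equation that defines $\gamma_d$ is of the type familiar from products of random variables \cite{Kesten}. The new ingredient is the analysis of the boundary layer, with matching super- and subsolutions.

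Section 2 states the results. Section 3 describes the discrete operator away from $\partial\Omega$ and near it. The barriers are constructed in Section 4 and are used in Section 5 to prove the theorems. Section 6 lists what remains open.

\section{Assumptions and the main results}
The ambient space is the flat torus $\T^d$, $d\ge2$. Let $\Omega\subset\T^d$ be an open set with nonempty $C^\infty$ boundary and outward normal $\nu$. Its components are called \emph{clusters}. Let $\rho\in C^2(\overline\Omega)$ be positive. The labeled set $\cO\subset\Omega$ has $N$ points and meets every cluster, and $f:\cO\to[0,1]$. The cloud $X_n$ consists of $\cO$ and of $n-N$ independent samples from the probability measure $\mu$ whose density is proportional to
\[
\rho_\theta=\rho\chi_\Omega+\theta,\qquad \theta=\theta_n\in(0,1].
\]

As in \cite{Shi}, the kernel $\eta:[0,1]\to[1,2]$ is nonincreasing and Lipschitz, and it is extended by zero. We put
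\[
\sigma=\frac{\int_{B(0,1)}\eta(|y|)y_1^2\,dy}{\int_{B(0,1)}\eta(|y|)\,dy},\qquad p=2+\frac{k^2}{\sigma},\qquad p_*=2+\frac1\sigma .
\]
Then $p\le p_*$ is equivalent to $k\le1$. We have $p_*\ge d+4$, with equality for the flat kernel. Throughout the paper $p>d$, so that $k>0$. Equation \eqref{eq:main} has a solution $u_n$ by Brouwer's theorem, see \cite{SB,Shi}. Unless otherwise stated, we assume that
\begin{equation}\label{eq:A}
\eps_n\to0,\qquad\theta_n\to0,\qquad \frac{n\theta_n\eps_n^{2d}}{\ln n}\to\infty .
\end{equation}
Up to logarithms, the last condition is the length scale condition of \cite{Shi} for the roughly $n\theta_n$ noise points.

Let $u$ be the weak solution of \eqref{eq:pde}, that is, the minimizer of $\int_\Omega\rho^2|\nabla v|^p$ among $v\in W^{1,p}(\Omega)$ with $v=f$ on $\cO$. We extend $u$ continuously to $\T^d$ so that it is $p$-harmonic outside $\overline\Omega$. The error on the clusters is
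\[
\cE_n=\max_{X_n\cap\Omega}|u_n-u|.
\]

\begin{theorem}\label{th:stability}
With probability one, the following hold.
\begin{enumerate}
\item[(i)] If $d<p\le p_*$, then $\max_{X_n}|u_n-u|\to0$.
\item[(ii)] If $p>p_*$ and $u$ is nonconstant on the boundary of some component of $\T^d\setminus\overline\Omega$, then $\liminf_{n\to\infty}\cE_n>0$.
\end{enumerate}
\end{theorem}

To state the second result, let $\beta=(d+1)/2$, and let $U$ be a random variable with density $\beta(1-z)^{\beta-1}$ on $(0,1)$. Since $\beta>1$, $U$ is stochastically strictly smaller than a uniform variable, and so $\E U^{-1/2}>2$. Hence there is a unique $\lambda\in(0,\frac12)$ with
\begin{equation}\label{eq:lambda}
\E U^{-\lambda}=\frac{\Gamma(1-\lambda)\Gamma(\beta+1)}{\Gamma(\beta+1-\lambda)}=2 .
\end{equation}
Define
\[
\gamma_d=\frac{\lambda}{\beta},\qquad
\gamma=\begin{cases}1,&\text{if } p<p_*,\\ \gamma_d,&\text{if } p=p_*,\\ 0,&\text{if } p>p_*.\end{cases}
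\]
For the lower bound at $p=p_*$, and only there, we also need
\begin{equation}\label{eq:B}
\frac{n\theta_n^2\eps_n^{d}}{\ln n}\to\infty .
\end{equation}
If $f$ is constant on each cluster, then so is $u$, and $\cE_n$ would vanish for large $n$ without noise. In this case $\cE_n$ measures the leak between clusters.

\begin{theorem}\label{th:leak}
Let $f$ be constant on each cluster but not constant on $\cO$. If $p=p_*$, assume \eqref{eq:B}. Then, with probability one,
\[
0<\liminf_{n\to\infty}\frac{\cE_n}{\theta_n^{\gamma}}\le\limsup_{n\to\infty}\frac{\cE_n}{\theta_n^{\gamma}}<\infty .
\]
\end{theorem}

For a fixed noise level, the expected limit is the minimizer $u^\theta$ of $\int_{\T^d}\rho_\theta^2|\nabla v|^p$ subject to $v=f$ on $\cO$. This expectation is false.

\begin{corollary}\label{co:jump}
Let $f$ be as in Theorem \ref{th:leak}. There are $\theta_0,c,C>0$ with the following property. If $\theta_n\equiv\theta\le\theta_0$, $\eps_n\to0$ and $n\eps_n^{2d}/\ln n\to\infty$, then with probability one, for all large $n$,
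\[
c\theta^\gamma\le\cE_n\le C\theta^\gamma,\qquad\text{whereas}\qquad c\theta^{\frac2{p-1}}\le\|u^\theta-u\|_{L^\infty(\Omega)}\le C\theta^{\frac2{p-1}} .
\]
In particular, $u_n$ does not converge to $u^\theta$ if $\gamma\ne\frac2{p-1}$ and $\theta$ is small.
\end{corollary}

\begin{remark}
Three examples illustrate the results.
\begin{itemize}
\item For $d=3$, equation \eqref{eq:lambda} reads $(1-\lambda)(2-\lambda)=1$, so $\gamma_3=(3-\sqrt5)/4$. By Stirling's formula, $\gamma_d\sim 2\ln2/(d\ln d)$ as $d\to\infty$.
\item We have $\gamma_d<\frac1{d+1}<\frac2{d+3}$. For the flat kernel, the last statement of Corollary \ref{co:jump} therefore covers every $p>d$ except $(d,p)=(2,3)$. When $d\ge3$, the equation separates clusters better than the weighted $p$-Laplacian if $d<p<d+4$, and worse if $p\ge d+4$.
\item The choice $\eps_n=1/\ln n$, $n\theta_n=(\ln n)^{2d+2}$ satisfies \eqref{eq:A}. For $p>p_*$, this many outliers already change the limit.
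\end{itemize}
\end{remark}

\section{The hypergraph operator in the presence of noise}
We write $\eps,\theta$ for $\eps_n,\theta_n$. Constants $c,C>0$ are independent of $n$. All estimates hold for large $n$, uniformly in the vertex.

Let $s$ be the signed distance to $\partial\Omega$, negative in $\Omega$, and let $\pi$ be the nearest point projection onto $\partial\Omega$. Fix $r_0>0$ such that $s$ and $\pi$ are smooth on $\{|s|\le4r_0\}$ and this set contains no labeled point. On this set we put $\nu=\nabla s$. The boundary layer variable is
\[
t=s/\eps,
\]
and a function $w$ of $t$ is identified with $x\mapsto w(t(x))$.

For $x\in X_n$, let $\PP_x$ be the law of a random vertex $y$ chosen with probability proportional to $\eta(|x-y|/\eps)$, and let $\E_x$ be the expectation. Then \eqref{eq:main} says that $u_n=Tu_n$ on $X_n\setminus\cO$, where
\[
Tw(x)=\tfrac12\,\E_x\Big[\max_{e(y)}w+\min_{e(y)}w\Big].
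\]
The operator $T$ is monotone, and $T(aw+a')=aTw+a'$ for $a,a'\in\R$. Let $\Q_x$ be the law with density proportional to $\eta(|x-y|/\eps)\rho_\theta(y)$. The share of the noise among the neighbors of $x$ is measured by
\[
\omega(x)=\frac{\theta}{\theta+V(x)},\qquad V(x)=\eps^{-d}|B(x,\eps)\cap\Omega| .
\]

Consider the sets obtained by intersecting a ball of radius less than $1/4$ with a half-space (in a chart) or with $s^{-1}(I)$, where $I$ is an interval. They form a class $\mathcal A$ of finite VC dimension. Let $\mu_n$ be the empirical measure of $X_n$. By the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:VC}
|\mu_n(A)-\mu(A)|\le C\left(\sqrt{\frac{\mu(A)\ln n}{n}}+\frac{\ln n}{n}\right)\quad\text{for all }A\in\mathcal A,
\end{equation}
where $C$ depends only on $d$ and $N$. By the Borel--Cantelli lemma, \eqref{eq:VC} holds almost surely for all large $n$. From now on the arguments are deterministic. They apply to any sequence of clouds, indexed by any subsequence of the integers, that satisfies \eqref{eq:A} and \eqref{eq:VC}.

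\begin{lemma}\label{le:sampling}
\begin{enumerate}
\item[(i)] There is $\delta_n=o(\eps^2)$ such that every ball of radius $\delta_n$ contains a vertex.
\item[(ii)] If $A$ is a half-space, a ball centered at $x$, or a set $s^{-1}(I)$, then $|\PP_x(A)-\Q_x(A)|\le o(\eps)\,\omega(x)^{1/2}$.
\item[(iii)] $\PP_x(y\notin\Omega)+\Q_x(y\notin\Omega)\le C\omega(x)$.
\item[(iv)] Fix $l>0$. Let $|s(x)|\le r_0$, and let $I\subset[t(x)-1,t(x)+1]$ be an interval of length at least $l$. Then $\PP_x(t(y)\in I)\ge c_l\,\omega(x)$. If $I\subset(-\infty,0)$, then $\PP_x(t(y)\in I)\ge c_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take $\delta_n=C(\ln n/(n\theta))^{1/d}$. Next, $\mu(B(x,\eps))\asymp\eps^d(\theta+V(x))$, and the kernel is a mixture of indicator functions of balls centered at $x$. By \eqref{eq:VC} and \eqref{eq:A}, the difference in (ii) is at most
\[
C\left(\frac{\ln n}{n\eps^d(\theta+V(x))}\right)^{1/2}=o(\eps^{d/2})\,\omega(x)^{1/2}.
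\]
Finally, \eqref{eq:VC} gives $\frac12\mu(A)-o(\theta\eps^d)\le\mu_n(A)\le2\mu(A)+o(\theta\eps^d)$. This proves (iii). It also proves (iv), because $B(x,\eps)\cap\{t\in I\}$ has volume at least $c_l\eps^d$.
\end{proof}

For $S\subset X_n\setminus\cO$, let $\partial S$ be the set of vertices outside $S$ within distance $(k+1)\eps$ of $S$. We use the following comparison principle, together with its counterpart for subsolutions:
\begin{equation}\label{eq:comparison}
\text{if $Tw<w$ on $S$, or if $w$ is constant, then}\quad\max_S(u_n-w)\le\max_{\partial S}(u_n-w).
\end{equation}
In the first case, monotonicity prevents the maximum over $S\cup\partial S$ from being attained in $S$. In the second case, a maximum attained at $x\in S$ is attained on all of $e(x)$, and it propagates to $\partial S$ by Lemma \ref{le:sampling}(i). In particular $0\le u_n\le1$.

Away from $\partial\Omega$, the consistency is that of \cite{Shi}. We record it with an explicit error. Put
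\[
\cL\varphi=\Delta\varphi+(p-2)\Delta_\infty\varphi+b\cdot\nabla\varphi,\qquad \Delta_\infty\varphi=\frac{D^2\varphi\nabla\varphi\cdot\nabla\varphi}{|\nabla\varphi|^2},
\]
where $b=2\nabla\ln\rho$ in $\Omega$ and $b=0$ outside $\overline\Omega$.

\begin{lemma}\label{le:interior}
Let $|t(x)|\ge1$ and let $\varphi$ be of class $C^3$. Suppose that $|\nabla\varphi|\ge m>0$ and $|D^j\varphi|\le M_j$, $j=1,2,3$, on $\overline B(x,(k+1)\eps)$. Then
\[
\left|\frac{2}{\sigma\eps^2}(T\varphi-\varphi)(x)-\cL\varphi(x)\right|\le o(1)(M_1+M_2)+C\eps\left(M_3+\frac{M_2^2}{m}\right).
\]
\end{lemma}
\begin{proof}
Let $\xi_0=k\eps\nabla\varphi(y)/|\nabla\varphi(y)|$ and $|\xi|\le k\eps$. Replacing $\xi_0$ by $\xi$ lowers the linear Taylor term of $\varphi$ at $y$ by at least $m|\xi-\xi_0|^2/(2k\eps)$. It changes the quadratic term by at most $CM_2\eps|\xi-\xi_0|$. The minimum is treated in the same way. Hence the mean of the maximum and the minimum of $\varphi$ on $\overline B(y,k\eps)$ equals
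\[
\varphi(y)+\tfrac12k^2\eps^2\Delta_\infty\varphi(x)+O\big(\eps^3(M_3+M_2^2/m)\big).
\]
Restricting to $e(y)$ costs $O(M_1\delta_n)$. By Lemma \ref{le:sampling}(ii) for half-spaces,
\[
\E_x(y-x)=\tfrac12\sigma\eps^2b(x)+o(\eps^2),\qquad \E_x\big[(y-x)\otimes(y-x)\big]=\sigma\eps^2\,\mathrm{Id}+o(\eps^2).
\]
It remains to expand $\varphi(y)$ at $x$ and to use $k^2=(p-2)\sigma$.
\end{proof}

Near $\partial\Omega$, the random move has an inward drift. A cap of depth $\tau\eps$ carries as much mass as the noise when $\tau$ is of the order of
\[
\tau_0=\theta^{1/\beta}.
\]
Note that $\tau_0^\lambda=\theta^{\gamma_d}$.

\begin{lemma}\label{le:boundary}
Let $x\in X_n$ and $|s(x)|\le2r_0$.
\begin{enumerate}
\item[(i)] $\E_x(y-x)=-\eps q(x)\nu(x)+O(\eps^2)$, where $0\le q\le1$ and $q(x)=0$ if $|t(x)|\ge1$. Moreover, $\E_x(t(y)-t(x))^2\ge c$.
\item[(ii)] $V(x)\asymp(1-t(x))^\beta$ if $|t(x)|\le1$.
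\item[(iii)] Let $t(x)=1-\tau$ with $\tau_0\le\tau\le\frac12$, and put $\zeta=\tau_0/\tau$. For every nondecreasing $H:\R\to[0,M]$,
\[
\E_xH(t(y))=\big(1+O(\sqrt\tau)\big)\,\E H(-\tau U)+O(M\zeta^{3/4}).
\]
\item[(iv)] If $k=1$ and \eqref{eq:B} holds, then $\max_{e(x)}t\ge t(x)+1-\tau_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu=\nu(x)$ and write $y=x-\eps\nu+\eps(\xi'+\xi_d\nu)$ with $\xi'\perp\nu$. The ball $\overline B(x,\eps)$ becomes $\{|\xi|^2\le2\xi_d\}$. Put $v=t(y)-t(x)+1$. Since $\nabla s=\nu$ along the normal line through $x$,
\begin{equation}\label{eq:v}
v=\xi_d+\tfrac\eps2\Sigma\xi'\cdot\xi'+O(\eps|\xi'|^2|\xi|),\qquad \frac{\partial v}{\partial\xi_d}=1+O(\eps|\xi'|),
\end{equation}
where $\Sigma=D^2s(x-\eps\nu)$. In particular, $v=(1+O(\eps))\xi_d$ in the ball. For $0<\tau\le2$, the part of the ball where $v<\tau$ thus lies between two flat caps of heights $(1\pm C\eps)\tau$, and its volume is comparable to $\tau^\beta$. This proves (ii).

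It also follows that, for $|t(x)|<1$, the law $\Q_x$ is within $O(\eps)$ in total variation of the law with density proportional to
\[
\eta(|x-y|/\eps)\big(\rho(\pi(x))\chi_{\{\xi_d<1-t(x)\}}+\theta\big).
\]
This is a mixture of the kernel on the ball and the kernel on a flat cap. Under each of them, the mean of $y-x$ is a nonpositive multiple of $\nu$, and the mean of $(\xi_d-1)^2$ is at least $c$. For $|t(x)|\ge1$, the same holds with the ball alone. Lemma \ref{le:sampling}(ii) now gives (i).

We turn to (iii). On a level set of $v$ inside the ball, we have $|\xi'|\le C\sqrt v$. By \eqref{eq:v}, this level set is a graph $\xi_d=v-\frac\eps2\Sigma\xi'\cdot\xi'+O(v^{3/2})$ over the region
\[
(\mathrm{Id}+\eps\Sigma)\xi'\cdot\xi'\le2v+O(v^{3/2}).
\]
The region has measure $A_xv^{\beta-1}(1+O(\sqrt v))$, where $A_x\asymp1$ does not depend on $v$. On $B(x,\eps)\cap\Omega=\{v<\tau\}$, the kernel, the density and $\partial v/\partial\xi_d$ are constant up to factors $1+O(\sqrt\tau)$. Therefore, under $\Q_x$ conditioned on $y\in\Omega$, the variable $-t(y)/\tau=1-v/\tau$ has density $\beta(1-z)^{\beta-1}(1+O(\sqrt\tau))$. Since $H$ is monotone, Lemma \ref{le:sampling}(ii) and (iii) show that removing the conditioning and passing to $\PP_x$ costs $O(M\omega(x)^{1/2})$. By (ii), $\omega(x)\le C\zeta^\beta\le C\zeta^{3/2}$, and (iii) follows.

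Finally, apply the first step to $-s$. It shows that $B(x,\eps)\cap\{t\ge t(x)+1-\tau_0\}$ has volume at least $c\theta\eps^d$, and hence $\mu$-measure at least $c\theta^2\eps^d$. By \eqref{eq:VC} and \eqref{eq:B}, this set contains a vertex.
\end{proof}

\section{Barriers}
\subsection{H\"older estimate at the labeled points}
The following local estimate is a variant of those in \cite{Calder,Shi}.

\begin{lemma}\label{le:label}
Let $0<\alpha<\frac{p-d}{p-1}$. There is $r_1>0$ such that, for every $o\in\cO$, we have $B(o,2r_1)\subset\Omega$ and
\[
|u_n(x)-f(o)|\le CM(|x-o|+\eps)^\alpha\quad\text{on }X_n\cap B(o,r_1),\qquad M=\max_{X_n\cap B(o,2r_1)}|u_n-f(o)| .
\]
\end{lemma}
\begin{proof}
For $\varphi=|x-o|^\alpha$, we have
\[
\cL\varphi=\alpha|x-o|^{\alpha-2}\big((p-1)\alpha-(p-d)+O(|x-o|)\big).
\]
By Lemma \ref{le:interior}, $T\varphi<\varphi$ for $R\eps\le|x-o|\le r_1$, if $R$ is large and $r_1$ is small. Let $m(\varrho)\ge0$ be the maximum of $u_n-f(o)$ on $X_n\cap\overline B(o,\varrho)$. Then \eqref{eq:comparison} gives
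\begin{equation}\label{eq:label}
u_n-f(o)\le m(R\eps)+Mr_1^{-\alpha}\varphi\quad\text{on }X_n\cap B(o,r_1).
\end{equation}
Let $R'=R+k+1$ and $w=m(R'\eps)+f(o)-u_n$, so that $w\ge0$ in $\overline B(o,R'\eps)$. Let $x,z$ be vertices with $0<|x-o|\le R\eps$ and $|z-x|\le k\eps/2$. Then $\PP_x(z\in e(y))\ge c$, and so $w(x)=Tw(x)\ge cw(z)$. A bounded number of such steps leads from $x$ to $o$. Hence $w(x)\ge cw(o)$, which means that $m(R\eps)\le(1-c)m(R'\eps)$. By \eqref{eq:label}, $m(R'\eps)\le m(R\eps)+CM\eps^\alpha$. Thus $m(R\eps)\le CM\eps^\alpha$, and \eqref{eq:label} gives the upper bound. The lower bound is symmetric.
\end{proof}

\subsection{Supersolutions at the boundary of a cluster}
To be able to add barriers, we dominate $T$ by a subadditive operator. By Lemma \ref{le:sampling}(i), for every $y\in X_n$ and $z\in e(y)$ we can fix $z^*\in e(y)$ with $|z+z^*-2y|\le2\delta_n$. Define
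\[
T^+w(x)=\tfrac12\,\E_x\max_{z\in e(y)}\big(w(z)+w(z^*)\big).
\]
This operator is monotone, subadditive and positively homogeneous, and $Tw\le T^+w$.

\begin{lemma}\label{le:super}
Fix a sufficiently large $\Lambda$ and $0<r\le\min\{r_0,1/(8\Lambda)\}$. For $|t|\le2r/\eps$, put
\[
g(t)=2t-\sqrt{1+t^2}-\Lambda\eps t^2,\qquad \ell(t)=t+4-\Lambda\eps t^2 .
\]
The following hold at all vertices with $|s|\le r$, with $c$ and $C$ independent of $\Lambda$ and $r$.
\begin{enumerate}
\item[(i)] $T^+(\phi\circ\pi)\le\phi\circ\pi+C\|\phi\|_{C^2}\,\eps^2$ for every $\phi\in C^2(\partial\Omega)$.
\item[(ii)] $T^+g\le g-c\Lambda\eps-c\chi_{\{|t|\le2\}}$.
\item[(iii)] If $k\le1$, there is a nondecreasing function $h=h_n(t)$, with $h=0$ for $t\le0$ and $h=\ell$ for $t\ge1$, such that
\[
T^+h\le h+C\theta^\gamma\chi_{\{|t|\le2\}} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\nabla(\phi\circ\pi)\perp\nu$, part (i) follows from Taylor's formula and Lemma \ref{le:boundary}(i).

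Let $w$ be a concave $C^2$ function of $t$ with $0\le w'\le4$. We have $t(z)+t(z^*)=2t(y)+O(\eps)$, so that $T^+w(x)\le\E_xw(t(y))+C\eps$. By Lemma \ref{le:boundary}(i), $\E_x(t(y)-t(x))\le C\eps$, and therefore
\[
T^+w(x)\le w(x)+C\eps+c\max_{|t'-t(x)|\le1}w''(t').
\]
For large $\Lambda$, this proves (ii) and also $T^+\ell\le\ell$.

The function $h$ constructed below satisfies $h\le\ell$ for $t\ge-3$, and $h\le7$ for $t\le3$. At a vertex where $t>0$ and $h=\ell$, we thus have $T^+h\le T^+\ell\le h$. At a vertex where $t<-2$, we have $T^+h=0$. Only the remaining vertices need to be checked.

\emph{The case $k<1$.} Let $h=\ell\chi_{\{t>k\}}$. If $y\in\Omega$, then $h=0$ on $e(y)$. For $t(x)\le k$, Lemmas \ref{le:sampling}(iii) and \ref{le:boundary}(ii) give $T^+h(x)\le7\,\PP_x(y\notin\Omega)\le C\theta$.

\emph{The case $k=1$.} The function $F(\zeta)=\zeta^\lambda-\lambda\min\{\zeta,1\}^{1/2}$ is positive and increasing on $(0,\infty)$. By \eqref{eq:lambda} and $\E U^{-1/2}>2$, for small $\zeta$,
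\begin{equation}\label{eq:F}
\tfrac12\E F(\zeta/U)=\zeta^\lambda-\tfrac\lambda2\zeta^{1/2}\,\E\big[\min\{U^{-1/2},\zeta^{-1/2}\}\big]\le F(\zeta)-c\zeta^{1/2}.
\end{equation}
Let $\zeta_0\in(0,1)$ be a small constant and $K=5/F(\zeta_0)\ge1$. Define
\[
h(t)=\begin{cases}0,&\text{if } t\le\frac12,\\[2pt]
\min\left\{\ell(t),\,KF\left(\frac{\tau_0}{1-t}\right)\right\},&\text{if } \frac12<t<1,\\[2pt]
\ell(t),&\text{if } t\ge1.\end{cases}
\]
If $y\in\Omega$ and $z\in e(y)$, then one of $t(z),t(z^*)$ is at most $\frac12$, and the other is at most $t(y)+1$. Consequently, for $t(x)<1$,
\begin{equation}\label{eq:half}
T^+h(x)\le\tfrac12\E_xh(t(y)+1)+C\omega(x).
\end{equation}

If $-2\le t(x)\le\frac12$, then $\omega(x)\le C\theta$, and $t(y)$ has a bounded density under $\Q_x$. Moreover, $h(t'+1)\le K(\tau_0/|t'|)^\lambda$ for $t'<0$. By \eqref{eq:half} and Lemma \ref{le:sampling}(ii) and (iii),
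\[
T^+h(x)\le CK\tau_0^\lambda+C\theta^{1/2}\le CK\theta^{\gamma_d}.
\]

It remains to consider $t(x)=1-\tau\in(\frac12,1)$ with $h(x)<\ell(x)$. Put $\zeta=\tau_0/\tau$. Then $h(x)=KF(\zeta)<5$, so $\zeta<\zeta_0$. We apply Lemma \ref{le:boundary}(iii) to $H(t')=h(\min\{t',2\}+1)$, which is bounded by $7$. Together with \eqref{eq:half} and \eqref{eq:F}, it gives
\begin{align*}
T^+h(x)&\le\tfrac K2(1+C\sqrt\tau)\,\E F(\zeta/U)+C\zeta^{3/4}\\
&\le h(x)-cK\zeta^{1/2}+C\zeta^{3/4}+CK\sqrt\tau\,\zeta^\lambda .
\end{align*}
Here $c$ and $C$ do not depend on $\zeta_0$. We fix $\zeta_0$ so small that the second and third terms have a negative sum. Since $\lambda<\frac12$, we have $\sqrt\tau\,\zeta^\lambda\le\tau_0^\lambda=\theta^{\gamma_d}$, and (iii) follows.
\end{proof}

We will use the following consequence of the definition of $g$:
\begin{equation}\label{eq:g}
\eps g(s/\eps)=2s-|s|-\Lambda s^2+O(\eps).
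\end{equation}

\subsection{Subsolutions at the boundary of a cluster}
The next lemma shows that the factor $\theta^\gamma$ in Lemma \ref{le:super} cannot be improved.

\begin{lemma}\label{le:sub}
Let $k>0$, and assume \eqref{eq:B} if $k=1$. There are $r_2\in(0,r_0]$ and functions $W_n:[-2r_2,2r_2]\to[-C,C]$ such that $T(W_n\circ s)>W_n\circ s$ at all vertices with $|s|\le r_2$, and
\[
W_n(s_2)-W_n(s_1)\ge c\theta^\gamma(s_2-s_1)\quad\text{for }s_1<s_2 .
\]
\end{lemma}
\begin{proof}
Let $t^+(y)$ and $t^-(y)$ be the maximum and the minimum of $t$ on $e(y)$. By Lemma \ref{le:sampling}(i), $t^\pm(y)=t(y)\pm k+o(\eps)$. For a nondecreasing function $w$ of $t$,
\[
\cD w(x):=Tw(x)-w(x)=\tfrac12\E_x\big[w(t^+(y))+w(t^-(y))\big]-w(t(x)).
\]
Thus $\cD$ is additive on such functions. We write $t=t(x)$ and $k'=\min\{k,1\}$. All lower bounds on probabilities below come from Lemma \ref{le:sampling}(iv).

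\emph{Step 1: a subsolution outside $[0,k+2]$.} Let $\psi(t)=t+\Lambda\eps t^2$ and $r_2=\min\{r_0,1/(8\Lambda)\}$, so that $\frac12\le\psi'\le\frac32$ for $|t|\le2r_2/\eps$. By Lemma \ref{le:boundary}(i), we can fix $\Lambda$ such that $\cD\psi\ge(c\Lambda-C)\eps>0$ for $|t|\ge1$. For $|t|<1$, we have $\cD\psi\ge-C$.

Next let $\psi_1(t)=\exp(K\min\{t,1\})$. If $t\le0$, then with probability at least $c$ we have $t(y)\in[t-k'/2,t)$, and hence $t^+(y)\ge t+k'/3$. For large $K$, this gives $\cD\psi_1\ge\psi_1$ for $t\le0$. Also, $\cD\psi_1=0$ for $t\ge k+2$. Therefore $w_1=\psi+K'\psi_1$ satisfies, for large $K'$,
\begin{equation}\label{eq:w1}
\cD w_1>0\quad\text{for }t\notin[0,k+2],\qquad \cD w_1\ge-C\quad\text{for }t\in[0,k+2].
\end{equation}
It now suffices to find a nondecreasing $w$ with $|w|\le C(1+|t|)$ and
\begin{equation}\label{eq:w}
\cD w\ge c\theta^\gamma\chi_{\{0\le t\le k+2\}}.
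\end{equation}
Indeed, by \eqref{eq:w1} we can then take $W_n(s)=\eps(w+c_1\theta^\gamma w_1)(s/\eps)$ with a small $c_1>0$.

\emph{Step 2: the case $k\ne1$.} For any $k>0$, let
\[
w_2=(\psi-\psi(1))_++(\psi-\psi(2))_+ .
\]
Each summand is a subsolution, because it vanishes for $t\le1$ and is a maximum of two subsolutions for $t\ge1$. With probability at least $c\omega(x)$, we have $t(y)\ge t+1-k'/2$, and hence $t^+(y)\ge t+1+k/3$. So $\cD$ of the first summand is at least $c\omega(x)$ for $0\le t\le1$, and the same is true of the second summand for $1\le t\le2$. If $2\le t\le k+2$, then $t^-(y)\le\frac32$ with probability at least $c$, and
\[
\cD(\psi-\psi(2))_+\ge\cD\psi+\tfrac12\E_x\big(\psi(2)-\psi(t^-(y))\big)_+\ge c .
\]
Altogether,
\begin{equation}\label{eq:w2}
\cD w_2\ge c\,\omega\,\chi_{\{0\le t\le k+2\}}.
\end{equation}
Since $\omega\ge c\theta$, the function $w=w_2$ satisfies \eqref{eq:w} if $k<1$.

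Let $k>1$. For $t\ge1$, we have $\omega=1$. For $0\le t<1$, the event $t(y)\ge-\frac{k-1}2$ has probability at least $c$: either it is certain, or $[-\frac{k-1}2,0)\subset[t-1,t+1]$. On this event $t^+(y)\ge1+\frac{k-1}3$, so $\cD w_2\ge c$. Again $w=w_2$ satisfies \eqref{eq:w}.

\emph{Step 3: the case $k=1$.} Let $\tilde F(\zeta)=\zeta^\lambda+\zeta^{1/2}$. Since $U$ has a bounded density, \eqref{eq:lambda} gives $\E(U+\zeta)^{-\lambda}\ge2-C\zeta^{1-\lambda}$. Using $\E U^{-1/2}>2$ as well, we obtain for small $\zeta$
\begin{equation}\label{eq:Ft}
\tilde F(\zeta)+c\zeta^{1/2}\le\tfrac12\,\E\tilde F\Big(\frac{\zeta}{U+\zeta}\Big)\le C\zeta^\lambda .
\end{equation}
For a small constant $\tau_1\le\frac12$, define
\[
Z(t)=\frac{\tau_0}{\max\{1-t,\tau_0\}},\qquad w_3(t)=\big(\tilde F(Z(t))-\tilde F(\tau_0/\tau_1)\big)_+\in[0,2].
\]
Let $\zeta_0$ be another small constant. We distinguish three ranges of $t$.

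First, let $t=1-\tau$ with $\tau_0/\zeta_0\le\tau\le\tau_1$, and put $\zeta=\tau_0/\tau$. By Lemma \ref{le:boundary}(iv), $t^+(y)\ge t(y)+1-\tau_0$. We discard the term $w_3(t^-(y))\ge0$ and apply Lemma \ref{le:boundary}(iii) to $H(t')=\tilde F(Z(t'+1-\tau_0))$. Since $H(-\tau U)=\tilde F(\zeta/(U+\zeta))$, inequality \eqref{eq:Ft} yields
\begin{align*}
\cD w_3&\ge\tfrac12\E_xH(t(y))-\tilde F(\zeta)+\tfrac12\tilde F(\tau_0/\tau_1)\\
&\ge c\zeta^{1/2}-C\zeta^{3/4}-C\sqrt\tau\,\zeta^\lambda+\tfrac12\tau_1^{-\lambda}\theta^{\gamma_d}.
\end{align*}
Here $c$ and $C$ do not depend on $\zeta_0$ or $\tau_1$, and $\sqrt\tau\,\zeta^\lambda\le\theta^{\gamma_d}$. We fix $\zeta_0$ and $\tau_1$ so small that the right-hand side is at least $\theta^{\gamma_d}$.

Second, let $t\le1-\tau_1$. Then $w_3(t)=0$, so $\cD w_3\ge0$. If also $t\ge0$, then $t(y)\in[-\tau_1/3,0)$ with probability at least $c$. On this event $Z(t^+(y))\ge2\tau_0/\tau_1$, and therefore $\cD w_3\ge c\theta^{\gamma_d}$.

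Third, let $t\ge1-\tau_0/\zeta_0$. Then $\omega(x)\ge c$ by Lemma \ref{le:boundary}(ii). Moreover $\cD w_3\ge-2$, and $\cD w_3=0$ if $t\ge3$.

In view of \eqref{eq:w2}, the function $w=w_3+K''w_2$ satisfies \eqref{eq:w} for large $K''$.
\end{proof}

\section{Discrete to continuum convergence}
For functions $v_n$ on $X_n$, the upper limit $\overline v(x)$ is the supremum of $\limsup v_n(x_n)$ over all sequences of vertices $x_n\to x$. The lower limit $\underline v$ is defined in the same way. The upper limit \emph{within} a cluster $D$ uses only $x_n\in D$, and it is upper semicontinuous on $\overline D$.

Suppose that $v_n=Tv_n$ on $X_n\setminus\cO$ and that the $v_n$ are uniformly bounded near a point $x\notin\partial\Omega\cup\cO$. By monotonicity and Lemma \ref{le:interior}, the argument of \cite{BS} shows that $\overline v$ is a viscosity subsolution there: if $\varphi$ is smooth, $\overline v-\varphi$ has a local maximum at $x$, and $\nabla\varphi(x)\ne0$, then $\cL\varphi(x)\ge0$. Such subsolutions obey the strong maximum principle. Hopf's proof applies, because $\cL$ is uniformly elliptic and the barrier $e^{-K|x-x_0|^2}$ has no critical point in an annulus.

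\subsection{The flux through the boundary}
The first proposition is the Neumann condition. It holds on every scale larger than $\theta^\gamma$.

\begin{proposition}\label{pr:noflux}
Let $k\le1$, let $D$ be a cluster, and let $c_0\in[0,1]$. Let $a_n\in(0,1]$ satisfy $\theta_n^\gamma/a_n\to0$. Assume that $v_n=(u_n-c_0)/a_n$ is uniformly bounded on $X_n\cap D$, and let $\overline v$ be its upper limit within $D$. Then, for every $\phi\in C^2(\partial D)$,
\begin{equation}\label{eq:noflux}
\max_{\partial D}(\overline v-\phi)\le\max_{D\cap\{s=-r\}}(\overline v-\phi\circ\pi)+o(r)\quad\text{as }r\to0 .
\end{equation}
If $a_n\equiv1$, the same holds with the unrestricted upper limit on the left.
\end{proposition}
\begin{proof}
Fix $A>0$. Choose $\Lambda$ large in terms of $A$ and $\phi$, and let $r$ be any radius allowed in Lemma \ref{le:super}. Let $m$ be the maximum on the right of \eqref{eq:noflux}, and let $S$ be the set of vertices within distance $r$ of $\partial D$. For a constant $A'>0$, put
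\[
\Phi_n=\phi\circ\pi+A\eps g+\frac{A'}{a_n}\eps h .
\]
By Lemma \ref{le:super}, on $S$ and for large $n$,
\[
T\Phi_n-\Phi_n\le\big(C\|\phi\|_{C^2}-cA\Lambda\big)\eps^2+\eps\Big(\frac{CA'\theta^\gamma}{a_n}-cA\Big)\chi_{\{|t|\le2\}}<0 .
\]
On the outer part of $\partial S$, we have $\eps h\ge r/2$ and $v_n\le1/a_n$. Hence $v_n-\Phi_n\le m$ there if $A'$ is large, independently of $n$. On the inner part, $h=0$ and $\eps g\ge-4r$ by \eqref{eq:g}, so $v_n-\Phi_n\le m+4Ar+o(1)$. By \eqref{eq:comparison}, the last bound holds on all of $S$.

Now let $x_n\to x\in\partial D$. If $x_n\in D$, or if $a_n\equiv1$, then $\Phi_n(x_n)\to\phi(x)$. Thus the left side of \eqref{eq:noflux} is at most $m+4Ar$ for all small $r$. Since $A$ is arbitrary, the proof is complete.
\end{proof}

The second proposition gives a flux of order at least $\theta^\gamma$.

\begin{proposition}\label{pr:flux}
Let $k>0$, and assume \eqref{eq:B} if $k=1$. Let $G$ be a component of $\T^d\setminus\overline\Omega$ such that $u$ is nonconstant on $\partial G$, and suppose that $\cE_n\to0$. Then there is $c>0$ such that, for every small $r>0$ and all large $n$,
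\begin{equation}\label{eq:flux}
\min_{-r/2\le s<0}u_n\ge\min_{-2r\le s\le-r}u_n+cr\theta_n^\gamma,
\end{equation}
where both minima are taken over vertices in the tubular neighborhood of $\partial G$.
\end{proposition}
\begin{proof}
All sets defined by $s$ are taken in this neighborhood. Let $m=\min_{\partial G}u$, and let $\underline u$ be the lower limit of $u_n$. The minimum principle on $X_n\cap\overline G$ gives $\underline u\ge m$ on $\overline G$.

We claim that $\underline u>m$ in $G$. Choose $\phi\in C^2(\partial G)$ with $\phi\le u$ and $\max\phi=\phi(x_0)=m+\kappa$, where $\kappa>0$. By Lemma \ref{le:super}(i) and (ii), for large $\Lambda$ and small $r$, the function
\[
\Psi_n=\phi\circ\pi-\kappa+\tfrac r2-\eps g
\]
satisfies $T\Psi_n>\Psi_n$ on $S=X_n\cap\{|s|\le r\}$. By \eqref{eq:g}, we have $\Psi_n\le m-r/4$ on the outer part of $\partial S$, and $\Psi_n\le u\circ\pi-\kappa+5r$ on the inner part. For small $r$ and large $n$, it follows that $\Psi_n\le u_n$ on $\partial S$, and hence on $S$. Thus $\underline u(x_0)\ge m+r/2$. By lower semicontinuity, $\underline u\not\equiv m$ in $G$, and the strong maximum principle proves the claim.

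Let $r_2$ and $W_n$ be as in Lemma \ref{le:sub}. By the claim, there is $c_2>0$ such that $u_n\ge m+2c_2$ on $\{r_2\le s\le2r_2\}$ for large $n$. Let $m_n$ be the minimum on the right of \eqref{eq:flux}. If $r$ is small and $n$ is large, then $m_n\le m+c_2$. Choose $c_3>0$, independent of $r$ and $n$, with $2c_3\sup|W_n|\le c_2$. The function
\[
m_n+c_3\big(W_n(s)-W_n(-r)\big)
\]
is a strict subsolution on $S'=X_n\cap\{-r\le s\le r_2\}$, and it is at most $u_n$ on $\partial S'$. It is therefore at most $u_n$ on $S'$, which gives \eqref{eq:flux}.
\end{proof}

\subsection{Proof of Theorem \ref{th:stability}}
We use the following regularity theorem \cite[Theorem 2]{Lieberman}. A bounded weak solution of the weighted $p$-Laplacian equation, with bounded right-hand side and H\"older continuous conormal data, has a H\"older continuous gradient up to a smooth boundary. In particular, $u|_{\overline\Omega}\in C^1(\overline\Omega\setminus\cO)$, and $\partial_\nu u=0$ holds pointwise.

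\emph{Part (i).} Fix a cluster $D$, and let $\overline u$ be the upper limit of $u_n$ within $D$. By Lemma \ref{le:label}, $\overline u=f$ on $\cO\cap D$. For $\kappa>0$, let $w_\kappa$ minimize
\[
\frac1p\int_D\rho^2|\nabla w|^p-\kappa\int_D\rho^2w-\kappa\int_{\partial D}\rho^2w
\]
among $w\in W^{1,p}(D)$ with $w=f$ on $\cO\cap D$. Since $W^{1,p}(D)$ embeds compactly in $C(\overline D)$, we have $w_\kappa\to u$ uniformly as $\kappa\to0$.

The function $w_\kappa$ belongs to $C^1(\overline D\setminus\cO)$, and $|\nabla w_\kappa|^{p-2}\partial_\nu w_\kappa=\kappa$ on $\partial D$. Its equation is thus nondegenerate near $\partial D$, where $w_\kappa$ is $C^2$ up to the boundary by Schauder theory. By the weak comparison principle, as in \cite{JLM}, $w_\kappa$ is a viscosity solution of
\begin{equation}\label{eq:kappa}
-|\nabla w|^{p-2}\cL w=\kappa\quad\text{in }D\setminus\cO .
\end{equation}
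Since $p>2$, the left side is continuous and vanishes where the gradient does.

Suppose that $M=\max_{\overline D}(\overline u-w_\kappa)>0$, and take $\phi=w_\kappa|_{\partial D}$. Because $\partial_\nu w_\kappa>0$, we have $\overline u-\phi\circ\pi\le M-cr$ on $D\cap\{s=-r\}$ for small $r$. By Proposition \ref{pr:noflux} with $a_n\equiv1$, the value $M$ is not attained on $\partial D$. It is not attained on $\cO$ either.

Let $(x_j,y_j)$ maximize $\overline u(x)-w_\kappa(y)-\frac j4|x-y|^4$ on $\overline D\times\overline D$. Along a subsequence, both points converge to one point of $D\setminus\cO$. The vectors
\[
\xi_j=j|x_j-y_j|^2(x_j-y_j)=\nabla w_\kappa(y_j)
\]
are bounded, and they are nonzero by \eqref{eq:kappa}. The theorem on sums \cite[Theorem 3.2]{CIL} gives matrices $Y_j\le Y_j'$ such that $(\xi_j,Y_j)$ is a limiting superjet of $\overline u$ at $x_j$, and $(\xi_j,Y_j')$ is a limiting subjet of $w_\kappa$ at $y_j$. Subtracting the two viscosity inequalities, we find
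\[
\kappa\le|\xi_j|^{p-2}\big(b(x_j)-b(y_j)\big)\cdot\xi_j\to0,
\]
a contradiction. Hence $\overline u\le w_\kappa$ for all $\kappa$, and so $\overline u\le u$ on $\overline D$. The same argument applies to $1-u_n$. This proves that $\cE_n\to0$.

Now let $\overline u$ and $\underline u$ be the unrestricted limits. Apply the last statement of Proposition \ref{pr:noflux} with $\phi$ uniformly close to $u$, and let $r\to0$. This gives $\overline u\le u$ on $\partial\Omega$. Outside $\overline\Omega$, the viscosity subsolution $\overline u$ is $p$-subharmonic, that is, it obeys comparison with $p$-harmonic functions \cite{JLM}. Hence $\overline u\le u$ on $\T^d$. By symmetry $\underline u\ge u$, and the convergence is uniform.

\emph{Part (ii).} Suppose that $\cE_n\to0$ along a subsequence. Let $G$ be the component in the statement, and let $m=\min_{\partial G}u$. We pass to the limit in \eqref{eq:flux}, where now $\gamma=0$. Since $\partial_\nu u=0$, both minima tend to quantities of the form $m+o(r)$. Thus $cr\le o(r)$ as $r\to0$, which is impossible. \qed

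\subsection{Proof of Theorem \ref{th:leak}}
Since $\T^d$ is connected and $f$ is not constant, there is a component $G$ of $\T^d\setminus\overline\Omega$ that borders two clusters with different labels. If $p>p_*$, the result follows from Theorem \ref{th:stability}(ii) and $\cE_n\le1$. Let $p\le p_*$.

\emph{The lower bound.} By Theorem \ref{th:stability}(i), Proposition \ref{pr:flux} applies. As $u$ is constant on each cluster, both minima in \eqref{eq:flux} are within $\cE_n$ of $\min_{\partial G}u$. Hence $2\cE_n\ge cr\theta_n^\gamma$ for a fixed small $r$.

\emph{The upper bound.} Suppose that $\cE_n/\theta_n^\gamma\to\infty$ along a subsequence. We pass to a further subsequence, and replace $u_n$ by $1-u_n$ if necessary. Then there is a cluster $D$, with label $c_0$, such that $v_n=(u_n-c_0)/\cE_n$ satisfies $|v_n|\le1$ on $X_n\cap D$ and attains the value $1$ there. Its upper limit $\overline v$ within $D$ has maximum $1$ on $\overline D$.

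By Lemma \ref{le:label}, $\overline v<1$ near the labeled points. The strong maximum principle in the connected set $D\setminus\cO$ gives $\overline v<1$ in $D$. Hence $\max_{\partial D}\overline v=1$. For large $K$, we have $\cL(e^{-Ks})>0$ in $D\cap\{-r_0<s<0\}$. For small $c>0$, comparison in this collar gives
\[
\overline v\le1-c(e^{-Ks}-1)\le1-cK|s| .
\]
Proposition \ref{pr:noflux}, with $a_n=\cE_n$ and $\phi=0$, now yields $1\le1-cKr+o(r)$. This contradiction proves the upper bound. \qed

\subsection{Proof of Corollary \ref{co:jump}}
Suppose that there are no constants for which the bounds on $\cE_n$ hold. Then for every $j$ there are a noise level $\theta\le1/j$ and an admissible sequence $\eps_n$ such that, with positive probability, $\cE_n/\theta^\gamma\notin[1/j,j]$ for infinitely many $n$. Select one such cloud that satisfies \eqref{eq:VC}. We take $n=n_j>n_{j-1}$ so large that $\eps_n\le1/j$ and the quotients in \eqref{eq:A} and \eqref{eq:B} exceed $j$. The deterministic proof of Theorem \ref{th:leak} applies to the selected clouds and gives a contradiction.

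It remains to estimate $u^\theta$. Let $J=\int_{\T^d}\rho_\theta^2|\nabla u^\theta|^p$. Since $u$ is an admissible competitor, $J\le C\theta^2$. By Morrey's inequality, $J\ge c\theta^2$.

The function $(u^\theta-u)|_\Omega$ vanishes on $\cO$. It therefore has an extension to $\T^d$ whose $W^{1,p}$ norm is at most $C\|\nabla u^\theta\|_{L^p(\Omega)}$. Testing the equation for $u^\theta$ with this extension gives
\[
\|\nabla u^\theta\|_{L^p(\Omega)}^p\le C\theta^2\|\nabla u^\theta\|^{p-1}_{L^p(\T^d\setminus\Omega)}\|\nabla u^\theta\|_{L^p(\Omega)}\le C\theta^2\|\nabla u^\theta\|_{L^p(\Omega)} .
\]
The upper bound follows from Morrey's inequality.

For the lower bound, let $\varphi\in C_c^\infty(\Omega)$ equal one near $\cO$. We test with $u^\theta-\varphi u$ and then use Caccioppoli's inequality in each cluster. This gives
\[
c\theta^2\le J\le C\|\nabla u^\theta\|_{L^p(\operatorname{supp}\nabla\varphi)}^{p-1}\le C\|u^\theta-u\|_{L^\infty(\Omega)}^{p-1},
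\]
as required. \qed

\section{Conclusion}
For $p>d$, the hypergraph $p$-Laplacian equation keeps its Neumann limit under vanishing background noise exactly when the hyperedges are no larger than the support of the averaging kernel, degenerate labelings aside. The parameter-free hypergraph Laplacian is the borderline case. It is stable, but it leaks at the slow rate $\theta^{\gamma_d}$. Shrinking its hyperedges slightly, while keeping $p>d$, improves the order to $\theta$ in every dimension. We have not identified the limit of $u_n$ when $p>p_*$, or when $\theta$ is fixed. Noise that is too sparse to satisfy \eqref{eq:A} is also left open.

\end{document}
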